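# From Cost-to-Go Approximation to Control via the Kernel Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear programming methods can approximate the optimal cost-to-go function of a Markov decision process from states sampled under an optimal policy. We study when sampled states also yield a good *policy*. We consider discounted problems with effective horizon $H$ whose model can be looked up one state at a time.

Suppose the sampling distribution covers, with likelihood ratio $\kappa$, the policies whose actions are all within $\Delta$ of optimal. Suppose also that the optimal cost-to-go function is uniformly within $\Delta/(8H^2)$ of a function of kernel norm $C$. For any $\epsilon\ge3\Delta$, we give a polynomial-time algorithm that returns a policy with expected loss at most $\epsilon$ from $O(\kappa H^5C^2/(\Delta^2\epsilon))$ samples. No action gap is assumed, and the bound does not depend on the dimension of the architecture. For $C^2\ge12H^3$, the sample size is optimal up to a factor $O(H^5)$ among algorithms that make subexponentially many lookups in $H$.

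Samples from the optimal policy alone do not suffice. Even with an exact representation of polynomial norm, an algorithm that chooses the initial distribution of that policy in $k$ adaptive rounds can require $2^{\Omega(H/k)}$ samples or lookups. The order of this exponent is tight.

## 1. Introduction

A large Markov decision process (MDP) is usually attacked in two steps. One computes an approximation to the optimal cost-to-go function $J^*$, and then acts greedily with respect to it. The theory of the linear programming approach to approximate dynamic programming (ADP) mostly concerns the first step. De Farias and Van Roy (2003, 2004) and Desai et al. (2012) treat a fixed basis. Bhat, Farias and Moallemi (2012) replace the basis by a kernel, and obtain a sample size that depends on a Hilbert norm rather than on a dimension. The guarantees for the sampled programs have two things in common:

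- Constraints are sampled from an idealized distribution, derived from the states that an optimal policy visits.
- The conclusion bounds the error in $J^*$, averaged under weights that are fixed in advance.

The cost of the greedy policy, however, depends on the error along that policy's own trajectories. These may leave the sampled region, where the approximation is unconstrained. The guarantees therefore do not say whether the idealized distribution is enough for control. Earlier work has approached this difficulty in four ways.

**Adapting the program.** One can re-solve the program with weights or constraints fitted to earlier solutions (de Farias and Weber, 2008; Pakiman et al., 2020; Li et al., 2026). We know of no polynomial performance guarantee for such schemes when the sampled constraints cover only near-optimal behavior.

**Covering all behavior.** Lakshminarayanan et al. (2018) and Shariff and Szepesvári (2020) use core states whose features generate those of all other states. Mhammedi et al. (2024) need no sampling distribution, but assume that some distribution covers every policy. Without such structure, even an exact linear representation of $J^*$ leaves planning exponentially hard (Weisz et al., 2022).

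**Offline learning with single-policy coverage.** Zhan et al. (2022), Chen and Jiang (2022), Ozdaglar et al. (2023) and Uehara et al. (2023) obtain policy guarantees without access to a model. They assume a second function class that contains a density ratio or Lagrange multiplier. They also assume an action gap, a margin condition, or a representation of a regularized value function. Corollary 1(ii) below is a counterpart of their gap and margin results. Corollary 1(i) makes none of these assumptions.

**Interactive experts.** Ross et al. (2011) and Amortila et al. (2022) consult an expert at the states the learner visits. Viano et al. (2026) show that interaction is necessary in value-based imitation, by a lower bound for offline learners. Our lower bound applies to algorithms that also have the model, and it counts rounds of interaction.

Throughout, we assume that the costs and transition probabilities at any given state can be looked up exactly. Our contributions are as follows.

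- **An algorithm.** We give a kernel method with two updates. One repairs a violated Bellman inequality at a sampled state. The other simulates the greedy policy and raises the approximation at the *first* state with a large Bellman residual.

- **A performance guarantee.** The method finds a near-optimal policy in polynomial time if the kernel approximates $J^*$ well and the sampling distribution covers the policies that use only near-optimal actions. If some near-optimal actions are not covered, the loss grows in proportion to the chance of encountering one. The main step, Lemma 2, shows that raising the approximation at the first large residual is correct on average, even when that state lies outside the covered region.

- **Lower bounds.** For $C^2\ge12H^3$ and subexponentially many lookups, the dependence on the norm, likelihood ratio, margin and accuracy is optimal. When the margin is tiny, the idealized distribution does not suffice for control, whatever initial distribution is chosen for it. Polynomial effort then requires $\Omega(H/\log H)$ adaptive choices.

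The potential argument is that of the kernel perceptron (Novikoff, 1962; Freund and Schapire, 1999). Updating at inconsistent states along greedy trajectories goes back to tabular heuristic search (Barto et al., 1995; Bonet and Geffner, 2003), and related rollouts appear in Weisz et al. (2021) and Amortila et al. (2022). Our hard instances are built from combination locks, as used for example by Krishnamurthy et al. (2016).

Section 2 describes the algorithm. Section 3 states and proves the performance guarantee. Section 4 gives the lower bounds, and Section 5 concludes.

## 2. Formulation

### 2.1. Preliminaries

Consider an MDP with finite state space $\mathcal S$, finite action space $\mathcal A$, costs $g_{x,a}\in[0,1]$ and discount factor $\alpha\in(0,1)$. Let $H\triangleq1/(1-\alpha)$. For $J\colon\mathcal S\to\mathbb R$, define
$$Q_J(x,a)\triangleq g_{x,a}+\alpha\mathsf E_{x,a}[J(X')],\qquad (TJ)(x)\triangleq\min_aQ_J(x,a),\qquad r_J\triangleq TJ-J.$$
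We call $r_J$ the *residual*. The greedy policy $\mu_J$ selects the first action attaining the minimum. We write $J^\mu$ for the cost-to-go of a policy $\mu$, $J^*$ for the optimal cost-to-go, and $\mu^*\triangleq\mu_{J^*}$.

Fix an initial distribution $\nu$. The loss and the discounted occupancy of a policy are
$$\operatorname{loss}(\mu)\triangleq\nu^\top(J^\mu-J^*),\qquad \pi_{\mu,\nu}(x)\triangleq(1-\alpha)\sum_{t\ge0}\alpha^t\,\mathsf P_{\nu,\mu}(x_t=x).$$
The idealized distribution of Bhat et al. (2012) is $\pi_{\mu^*,\nu}$. A distribution $\pi$ *$\kappa$-covers* $\mu$ if $\pi_{\mu,\nu}\le\kappa\pi$.

The *gap* of action $a$ at state $x$ is $Q_{J^*}(x,a)-J^*(x)$. A policy, possibly history-dependent, is *$\Delta$-greedy* if it only takes actions with gap less than $\Delta$.

### 2.2. Kernels and Model Access

Let $K$ be a positive definite kernel on $\mathcal S$ with $K(x,x)\le1$ and feature map $\Phi\colon\mathcal S\to\mathcal H$. Our approximations have the form $J_z(x)\triangleq\langle z,\Phi(x)\rangle$. A constant offset can be included by replacing $K$ with $(1+K)/2$.

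A *lookup* of a state returns its costs and transition probabilities for all actions. An algorithm may make lookups, draw from $\nu$, and draw independent samples from a distribution $\pi$. It is not given the probabilities $\pi(x)$.

### 2.3. Overall Procedure

The parameters are a number of iterations $N$, a likelihood ratio $\kappa\ge1$ and a margin $\Delta\in(0,H]$. Set
$$\delta\triangleq\frac\Delta H,\qquad \eta\triangleq\frac{\Delta}{8H^2},\qquad \gamma\triangleq\frac{\eta}{32\kappa H}.\tag{1}$$
Start from $z_1=0$. For $n=1,\dots,N$, let $J=J_{z_n}$ and do the following.

1. **Raise.** Draw $x_0\sim\nu$ and simulate $\mu_J$. At each state $x_t$:
   - if $r_J(x_t)>\delta$, stop and set $U=\Phi(x_t)$;
   - otherwise, with probability $1-\alpha$ stop and set $U=0$, and with probability $\alpha$ move to $x_{t+1}$.

2. **Repair.** Draw $y\sim\pi$. If $r_J(y)<-4\eta$, set $D=\alpha\mathsf E_{y,\mu_J(y)}[\Phi(X')]-\Phi(y)$. Otherwise set $D=0$.

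3. **Update.** Set $z_{n+1}=z_n+\gamma U+(\eta/4)D$.

The output $\hat\mu$ is the greedy policy for $J_{z_n}$, where $n$ is uniform on $\{1,\dots,N\}$.

Suppose each state-action pair has at most $B$ successors. Then $z_n$ is a combination of $O(nB)$ feature vectors, so only kernel evaluations are needed. Each iteration makes at most $H+1$ lookups in expectation. The expected total work is $O(N^2H|\mathcal A|B^2)$ kernel evaluations and arithmetic operations.

## 3. Performance Guarantees

### 3.1. Overview

The repair step enforces the inequality $J\le TJ$ approximately on the sampled region. This keeps $J$ approximately below $J^*$ at states whose optimal continuations are covered. At such a state, a positive residual shows that $J$ is too low, so raising it is progress.

Elsewhere $J$ may exceed $J^*$, and raising it may do harm. The algorithm cannot tell which kind of state it is in.

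The stopping rule resolves this. Until the first large residual, the error $J^*-J$ can fall in expectation by at most $\delta$ per step, and so by at most $H\delta=\Delta$ in discounted total. An action with gap at least $\Delta$ increases the expected error by at least $\Delta$. A trajectory that leaves the covered region through such an action therefore compensates, on average, for any later decrease.

### 3.2. Trusted Actions and Targets

The following objects appear only in the analysis.

Choose sets $\mathcal G(x)\subset\mathcal A$ of *trusted actions*, with $\mu^*(x)\in\mathcal G(x)$ for every $x$. A *trusted policy* is any policy, possibly history-dependent, that takes only trusted actions. Let $\mathcal S_{\mathcal G}$ be the set of states that trusted policies can reach from the support of $\nu$.

A *target* is a function $W$ satisfying
$$0\le W\le TW\ \text{ on }\mathcal S,\qquad W=J^*\ \text{ on }\mathcal S_{\mathcal G}.$$
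The function $J^*$ is always a target, and the reader may keep this case in mind. Given a target, put $\Lambda(x,a)\triangleq Q_W(x,a)-W(x)\ge0$ and
$$\mathcal B\triangleq\{x:\ \Lambda(x,a)<\Delta\text{ for some }a\notin\mathcal G(x)\}.$$
When $W=J^*$, these are the states with a near-optimal action that is not trusted. Let $\tau_{\mathcal B}$ be the hitting time of $\mathcal B$, and define the *defect*
$$\omega\triangleq\sup_{\mu\text{ trusted}}\mathsf E_{\nu,\mu}\big[\alpha^{\tau_{\mathcal B}}\big].$$
Here and below, a term with a factor $\alpha^\infty$ is zero.

### 3.3. The Performance Guarantee

**Theorem 1.** *Suppose that $\pi$ $\kappa$-covers every trusted policy. Let $W$ be a target with defect $\omega$. Suppose that $\|W-J_{z^\circ}\|_\infty\le\Delta/(8H^2)$ for some $z^\circ$ with $\|z^\circ\|\le C$. Then*
$$\mathsf E\operatorname{loss}(\hat\mu)\le\frac32\Delta+5H^2\omega+\frac{768\,\kappa H^5C^2}{\Delta^2N}.\tag{2}$$

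**Corollary 1.** *Suppose that $\|J^*-J_{z^\circ}\|_\infty\le\Delta/(8H^2)$ for some $z^\circ$ with $\|z^\circ\|\le C$.*

*(i) If $\pi$ $\kappa$-covers every $\Delta$-greedy policy and $\epsilon\ge3\Delta$, then $N\ge1536\,\kappa H^5C^2/(\Delta^2\epsilon)$ ensures $\mathsf E\operatorname{loss}(\hat\mu)\le\epsilon$.*

*(ii) If $\pi=\pi_{\mu^*,\nu}$, then (2) holds with $\kappa=1$ and $\omega\le HF(\Delta)$. Here $F(\Delta)$ is the $\pi$-probability of the states at which two or more actions have gap less than $\Delta$.*

*Proof.* Take $W=J^*$. For (i), trust the actions with gap less than $\Delta$, so that $\mathcal B$ is empty. For (ii), trust only $\mu^*$ and use $\alpha^{\tau_{\mathcal B}}\le\sum_t\alpha^t\mathbf 1\{x_t\in\mathcal B\}$. ■

We comment on three aspects of the guarantee.

1. *Coverage.* Part (i) allows ties and arbitrarily small gaps. It asks nothing about policies that make a clear mistake. Part (ii) uses exactly the distribution of Bhat et al. (2012). It resembles a margin bound in classification, since one pays for the mass of the close decisions.

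2. *Approximation error.* An approximation error $\eta$ calls for $\Delta=8H^2\eta$. When $\omega=0$ at that margin, the limiting loss is at most $12H^2\eta$, with no factor of $\kappa$ or of a dimension. Moreover, $J^*$ itself need only be approximated on $\mathcal S_{\mathcal G}$. Elsewhere any target will do, with the defect measured for that target.

3. *The role of the norm.* The algorithm does not use $C$, so (2) holds with the smallest admissible norm. For a full-rank kernel this norm is always finite. A poor kernel then increases the sample size but does not change the limiting bound.

### 3.4. Proof of Theorem 1

#### 3.4.1. Bounds for a Fixed Approximation

Fix any $J\colon\mathcal S\to\mathbb R$. Write $r=r_J$, and define
$$e\triangleq W-J,\qquad v\triangleq-r\,\mathbf 1\{r<-4\eta\},\qquad u(x)\triangleq\mathsf E_{x,\mu^*}\sum_{t\ge0}\alpha^tv(x_t),\qquad V\triangleq\kappa H\,\pi^\top v.$$
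Since $v\ge0$, coverage gives
$$\mathsf E_{\nu,\mu}\sum_{t\ge0}\alpha^tv(x_t)=H\,\pi_{\mu,\nu}^\top v\le V\quad\text{for every trusted policy }\mu.\tag{3}$$

The first lemma is a variant of the usual bound for approximately feasible solutions of the linear program (Desai et al., 2012).

**Lemma 1.** *On $\mathcal S_{\mathcal G}$, we have $e\ge r^+-\delta/2-u$.*

*Proof.* The set $\mathcal S_{\mathcal G}$ is closed under $\mu^*$, and $W=J^*$ on it. Hence, for $x\in\mathcal S_{\mathcal G}$,
$$e(x)-\alpha\mathsf E_{x,\mu^*(x)}[e(X')]=Q_J(x,\mu^*(x))-J(x)\ge r(x).$$
Iterating gives $e(x)\ge\mathsf E_{x,\mu^*}\sum_t\alpha^tr(x_t)$. Now use $r\ge r^+-4\eta-v$, drop the terms $r^+(x_t)$ with $t\ge1$, and note that $4\eta H=\delta/2$. ■

From now on, $(x_t)$ is the infinite trajectory of $\mu_J$ started from $\nu$. Let $\Lambda_t\triangleq\Lambda(x_t,\mu_J(x_t))$, and define
$$\tau\triangleq\inf\{t:r(x_t)>\delta\},\qquad p\triangleq\mathsf E[\alpha^\tau],\qquad A\triangleq\mathsf E[\alpha^\tau e(x_\tau)].$$
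Subtracting $Q_J$ from $Q_W$ at the greedy action gives
$$\alpha\mathsf E[e(x_{t+1})\mid x_t]=e(x_t)+\Lambda_t-r(x_t).$$
Thus $\alpha^te(x_t)-\sum_{i<t}\alpha^i(\Lambda_i-r(x_i))$ is a bounded martingale. For every stopping time $\sigma\le\tau$, optional stopping yields
$$A=\mathsf E\Big[\alpha^\sigma e(x_\sigma)+\sum_{\sigma\le t<\tau}\alpha^t\big(\Lambda_t-r(x_t)\big)\Big].\tag{4}$$

**Lemma 2.** $A\ge\delta p/2-\Delta\omega-V$.

*Proof.* Let $\zeta$ be the first time at which $\mu_J$ takes an untrusted action, and put $\sigma=\min(\tau,\zeta)$. If $\sigma<\infty$, then $x_\sigma\in\mathcal S_{\mathcal G}$. By (4) and Lemma 1,
$$A\ge\mathsf E[Z]-\frac\delta2\mathsf E[\alpha^\sigma]-\mathsf E[\alpha^\sigma u(x_\sigma)],\qquad Z\triangleq\alpha^\sigma r(x_\sigma)+\sum_{\sigma\le t<\tau}\alpha^t\big(\Lambda_t-r(x_t)\big).$$

If $\sigma=\tau<\infty$, the sum is empty and $Z\ge\alpha^\sigma\delta$.

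If $\sigma<\tau$, the two terms containing $r(x_\sigma)$ cancel. Each later term of the sum is at least $-\alpha^t\delta$. Since $\sum_{t\ge1}\alpha^t=H-1$,
$$Z\ge\alpha^\sigma\big(\Lambda_\sigma-(H-1)\delta\big)=\alpha^\sigma(\delta+\Lambda_\sigma-\Delta).$$
In this case the action at time $\sigma$ is untrusted, so $\Lambda_\sigma\ge\Delta$ unless $x_\sigma\in\mathcal B$.

In all cases, therefore, $Z\ge\alpha^\sigma(\delta-\Delta\mathbf 1\{x_\sigma\in\mathcal B\})$. It follows that
$$A\ge\frac\delta2\mathsf E[\alpha^\sigma]-\Delta\,\mathsf E\big[\alpha^\sigma\mathbf 1\{x_\sigma\in\mathcal B\}\big]-\mathsf E[\alpha^\sigma u(x_\sigma)].$$
The first expectation is at least $p$. For the other two, consider the policy that follows $\mu_J$ before time $\sigma$ and $\mu^*$ from time $\sigma$ on. This policy is trusted, so the second expectation is at most $\omega$. The third is this policy's expected value of $\sum_{t\ge\sigma}\alpha^tv(x_t)$, which is at most $V$ by (3). ■

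Define the *progress* of $J$ by
$$G(J)\triangleq A-\frac\delta4p+2V.$$

**Lemma 3.** $\operatorname{loss}(\mu_J)\le(2+4H/\delta)\,G(J)+5H^2\omega+\frac32\Delta$.

*Proof.* The function $f=J^{\mu_J}-W$ satisfies $f(x_t)=\Lambda_t+\alpha\mathsf E[f(x_{t+1})\mid x_t]$. Also $f\le H$ and $\nu^\top f=\operatorname{loss}(\mu_J)$. Hence
$$\operatorname{loss}(\mu_J)\le\mathsf E\sum_{t<\tau}\alpha^t\Lambda_t+Hp.$$
By (4) with $\sigma=0$, the expectation on the right is at most $A-\nu^\top e+H\delta$. By Lemma 1 and (3), $-\nu^\top e\le\delta/2+V$. Therefore
$$\operatorname{loss}(\mu_J)\le A+V+Hp+\tfrac32\Delta\le G(J)+\big(H+\tfrac\delta4\big)p+\tfrac32\Delta.$$
Lemma 2 gives $G(J)\ge\delta p/4-\Delta\omega$, that is, $p\le4G(J)/\delta+4H\omega$. Substituting this bound, and using $4H^2+\Delta\le5H^2$, proves the claim. ■

#### 3.4.2. Proof of Theorem 1

Condition on $z_n$ and apply the notation above to $J=J_{z_n}$. Expanding the square gives
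$$\|z_n-z^\circ\|^2-\|z_{n+1}-z^\circ\|^2\ge\Big[2\gamma\langle z^\circ-z_n,U\rangle-2\gamma^2\|U\|^2\Big]+\Big[\frac\eta2\langle z^\circ-z_n,D\rangle-\frac{\eta^2}8\|D\|^2\Big].\tag{5}$$

Given the trajectory, the raise step returns $\Phi(x_\tau)$ with probability $\alpha^\tau$, and returns zero otherwise. Since $J_{z^\circ}-J\ge e-\eta$, the first bracket has expectation at least
$$2\gamma\big(A-(\eta+\gamma)p\big)\ge2\gamma\big(A-\delta p/4\big),$$
where we used $\eta+\gamma\le2\eta\le\delta/4$.

If $r(y)\ge-4\eta$, the second bracket and $v(y)$ are both zero. Otherwise $v(y)>4\eta$ and $\|D\|\le2$. With $a=\mu_J(y)$,
$$\langle z^\circ-z_n,D\rangle=Q_{J_{z^\circ}}(y,a)-J_{z^\circ}(y)-r(y)\ge\Lambda(y,a)-2\eta+v(y)\ge v(y)-2\eta.$$
The second bracket is then at least $\frac\eta2(v(y)-3\eta)\ge\eta v(y)/8$. By (1), its expectation is at least $\eta\,\pi^\top v/8=4\gamma V$.

The right side of (5) thus has conditional expectation at least $2\gamma G(J_{z_n})$. Summing over $n$ and using $z_1=0$,
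$$\frac1N\sum_{n=1}^N\mathsf E\,G(J_{z_n})\le\frac{C^2}{2\gamma N}=\frac{128\,\kappa H^3C^2}{\Delta N}.$$
Averaging Lemma 3 over $n$, and using $2+4H/\delta\le6H^2/\Delta$, gives (2). ■

## 4. Lower Bounds

### 4.1. Statement

We now allow any algorithm, with unlimited computation. It may look up any state, and it receives all of its samples before it starts to control the system. It may continue to make lookups while in control, and the states it visits are looked up free of charge. Its loss is its expected discounted cost minus $\nu^\top J^*$.

The initial distribution that defines the idealized samples is a design choice, and one might hope to choose it well. We therefore also consider *$k$-round algorithms*. In round $\ell=1,\dots,k$, such an algorithm selects any distribution $\nu_\ell$ on the basis of what it has seen, and receives a batch of samples from $\pi_{\mu^*,\nu_\ell}$.

**Theorem 2.** *Let $k\ge0$ and $m\ge1$ be integers, and suppose that*
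$$H\ge6(k+1)(m+1),\qquad 0<\Delta\le\frac H{8(k+1)},\qquad C^2\ge12H^3.$$
*There is a family of two-action MDPs on a common finite subset of a Euclidean space, with a distinguished state $x_0$, that has the following properties. In every member, $J^*$ has norm at most $C$ for the Gaussian kernel. At every state that $\mu^*$ reaches from $x_0$, the other action has gap at least $\Delta$. Moreover:*

*(a) Let $k=0$, $\kappa\ge1$ and $0<\epsilon\le H/8$. There is an initial distribution $\nu$, and for each member a distribution $\pi$ that $\kappa$-covers every $\Delta$-greedy policy, for which the following holds. Any algorithm using at most*
$$\frac{\kappa C^2}{224\,\Delta^2\epsilon}\ \text{ samples}\qquad\text{and}\qquad2^{m-2}-2\ \text{ lookups}$$
*has loss at least $\epsilon$ on some member.*

*(b) Let $\nu$ be the point mass at $x_0$. Any $k$-round algorithm whose samples and lookups together number at most*
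$$\min\Big\{2^{m-2}-k-2,\ \frac{C^2}{56H\Delta^2}\Big\}$$
*has loss at least $H/8$ on some member.*

Part (a) matches the sample size in Corollary 1(i) up to a factor $O(H^5)$.

In part (b), take $C^2=12H^3$, take $m$ as large as allowed, and take $\Delta$ small enough that the first term attains the minimum. The optimal action is still unique along optimal trajectories, and the theorem of Bhat et al. (2012) approximates $J^*$ from polynomially many samples. Yet control takes $2^{\Omega(H/k)}-O(k)$ samples or lookups. Polynomial effort therefore requires $k=\Omega(H/\log H)$.

The order of the exponent cannot be improved, as the next result shows with $|\mathcal A|=2$ and $\epsilon=H/16$. Its proof, in Appendix A, combines the smoothed linear program with the forward training of Ross and Bagnell (2010).

**Proposition 1.** *Suppose that $J^*=J_{z^\circ}$ with $\|z^\circ\|\le C$, where $C$ is known. Let $k\ge1$, $0<\epsilon\le H$ and $b=\lceil H\ln(2H/\epsilon)/k\rceil$. Some $k$-round algorithm has loss at most $\epsilon$ and uses $\mathrm{poly}(k,H,C,1/\epsilon)\,|\mathcal A|^{2b}$ samples and lookups.*

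### 4.2. MDP Formulation

The system passes through $L\triangleq k+1$ stages. Each stage first offers a *side lock*, drawn at random from $M$ possibilities. If that lock is not opened, the stage offers a *main lock*, which leads to the next stage. Opening the side lock is only slightly better, so the many side locks add little to the norm of $J^*$. The optimal policy always opens them, and so it conceals the main locks further on.

Let $M\triangleq\lfloor C^2/(6H\Delta^2)\rfloor$. The hypotheses make the argument of the floor at least $128$, so
$$M\ge\frac{C^2}{7H\Delta^2}.\tag{6}$$
A member of the family is specified by *secrets* $s_i,\theta_{ij}\in\{0,1\}^m$, for $i\le L$ and $j\le M$. Write $s=s_1\cdots s_L$. The actions are $0$ and $1$.

**States.** Let $h$ range over binary strings of length $(i-1)m$, and let $y$ range over binary strings. Stage $i\le L$ consists of:

- gates $\langle h\rangle$;
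- side states $(h,j,y)$ with $j\le M$ and $|y|\le m$, called *leaves* when $|y|=m$;
- main states $[h,y]$ with $|y|<m$.

Stage $L+1$ has only gates. There are also goal states $\top_1,\dots,\top_{L+1}$ and an absorbing state $\bot$. The state $x_0$ is the gate of stage 1.

**Transitions.**

1. At a gate $\langle h\rangle$ of stage $i\le L$, action 0 leads to $(h,j,\emptyset)$, with $j$ uniform.
2. At $(h,j,y)$ with $|y|<m$, action $a$ leads to $(h,j,ya)$.
3. At a leaf $(h,j,y)$ of stage $i$, action 0 leads to $\top_i$ if $h=s_1\cdots s_{i-1}$ and $y=\theta_{ij}$. Otherwise it leads to $[h,\emptyset]$.
4. At $[h,y]$, action $a$ leads to $[h,ya]$, or to the gate $\langle hya\rangle$ if $|ya|=m$.
5. At a gate $\langle h\rangle$ of stage $L+1$, action 0 leads to $\top_{L+1}$ if $h=s$, and to $\bot$ otherwise.
6. At a goal, action 0 stays in place. At gates, leaves and goals, action 1 leads to $\bot$.

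**Costs.** Each state $x\ne\bot$ has a depth $t(x)$, the number of steps needed to reach it from $x_0$. Depths do not depend on the secrets. The largest is $d\triangleq L(2m+2)+1\le H/2$, so $\alpha^d\ge1/2$. Put
$$R_i\triangleq H/2+2\Delta(L+1-i)\in[H/2,H].$$
The cost at $\top_i$ is $1-\alpha^{d-t(\top_i)}R_i/H$. All other costs are $1$.

**The optimal cost-to-go.** Call a gate, side state or main state *alive* if its string ($h$, or $hy$ for a main state) is a prefix of $s$. No goal can be reached from $\bot$ or from a stage state that is not alive, so $J^*=H$ at those states. At the goals, $H-J^*(\top_i)=\alpha^{d-t(\top_i)}R_i$. For an alive state $x$ of stage $i$, backward induction gives
$$H-J^*(x)=\begin{cases}\alpha^{d-t(x)}R_i,&x\text{ a gate, or }x=(h,j,y)\text{ with }y\text{ a prefix of }\theta_{ij},\\ \alpha^{d-t(x)}R_{i+1},&\text{otherwise.}\end{cases}\tag{7}$$
From $x_0$, the policy $\mu^*$ spells out $\theta_{1j}$ and then stays at $\top_1$. A wrong letter has gap $2\Delta\alpha^{d-t(x)}\ge\Delta$. At the gate, the leaf and $\top_1$, action 1 has gap at least $H/8\ge\Delta$. This proves the claim about gaps.

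**The kernel.** Group side states into one block when they have the same $h$ and the same $|y|$. Every other state is a block by itself. Let
$$K(x,x')\triangleq\tfrac13\big(1+\mathbf 1\{x,x'\text{ are in the same block}\}+\mathbf 1\{x=x'\}\big).$$
This equals $\exp(-\|x-x'\|^2)$ when $x$ is placed at the point
$$\Big(\sqrt{\tfrac12\ln2}\;\mathbf e_{\mathrm{block}(x)},\ \sqrt{\tfrac12\ln\tfrac32}\;\mathbf e_x\Big),$$
where $\mathbf e$ denotes a standard basis vector. A linear combination of the constant function, block indicators and state indicators has squared norm at most three times the sum of its squared coefficients.

By (7), $J^*$ is such a combination, consisting of:

- the constant $H$;
- at most $d+L+1\le H$ block indicators, with coefficients at most $H$ in absolute value;
- $LM(m+1)\le MH/4$ state indicators, with coefficients at most $2\Delta$ in absolute value.

Its squared norm is therefore at most $3(H^2+H^3+MH\Delta^2)\le6H^3+C^2/2\le C^2$.

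### 4.3. Proof of Theorem 2

Draw all secrets independently and uniformly. It suffices to bound the average loss from below.

A run from $x_0$ that reaches no goal costs $H$. A run that reaches $\top_i$ costs at least $H-\alpha^dR_i\ge J^*(x_0)$. Since $H-J^*(x_0)\ge H/4$, the loss from $x_0$ is at least
$$\frac H4\big(1-\mathsf P(\text{a goal is reached})\big).\tag{8}$$

**Part (b).** Let $N$ be the bound on samples and lookups. We strengthen the algorithm by letting it name a start state for each sample and observe the whole trajectory of $\mu^*$ from that state.

Recall that $\mu^*$ breaks ties in favor of action 0. From a stage state that is not alive, the trajectory takes action 0 throughout and does not otherwise depend on the secrets. From an alive state of stage $i<L$, it ends at $\top_i$ or $\top_{i+1}$. It then depends only on $s_1,\dots,s_i$ and on at most two side secrets, one from stage $i$ and one from stage $i+1$. Trajectories from a goal or from $\bot$ do not depend on the secrets.

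We compare the real experiment with a *blind* one, whose answers depend only on secrets that have been disclosed.

- In round $\ell$, the secret $s_\ell$ is disclosed after the start states have been named. Start states in stages beyond $\ell$ are treated as not alive. All others are answered truthfully, and the side secrets involved are disclosed.
- A leaf $(h,j,y)$ of stage $i$ behaves truthfully if $\theta_{ij}$ has been disclosed. In that case $s_1,\dots,s_{i-1}$ have been disclosed as well. Otherwise its action 0 leads to $[h,\emptyset]$.
- Every gate of stage $L+1$ leads to $\bot$.

The last two rules apply both to lookups and to the controlled run. The data at all other states do not depend on the secrets.

We call each of the following a *guess*:

- naming, in round $\ell$, a start state beyond stage $\ell$, whose $\ell$th group of $m$ letters is a guess at $s_\ell$;
- looking up or visiting a leaf whose secret is undisclosed, where $y$ is a guess at $\theta_{ij}$;
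- looking up or visiting a gate of stage $L+1$, whose last $m$ letters are a guess at $s_L$.

The secret $s_L$ is never disclosed, because $k<L$. Run the two experiments with the same randomness. They coincide unless some guess in the blind experiment is correct.

In the blind experiment, a secret is independent of everything observed before its disclosure. Each guess is therefore correct with probability $2^{-m}$. The controlled run makes at most $L+1$ guesses by visiting states, so there are at most $N+k+2$ guesses in all.

The blind run reaches a goal only if, at some stage $i$, it draws an index $j$ for which $\theta_{ij}$ is disclosed. It draws at most one index per stage. The disclosed side secrets are fixed before the run, and there are at most $2N$ of them. Hence, in the real experiment,
$$\mathsf P(\text{a goal is reached})\le(N+k+2)2^{-m}+\frac{2N}M\le\frac14+\frac14,$$
by (6) and the bound on $N$. By (8), the loss is at least $H/8$.

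**Part (a).** Let $q=8\epsilon/H$. Let $\nu$ put mass $q$ on $x_0$ and the rest on $\top_1$. Let $\pi$ be the mixture that gives weight $1/\kappa$ to $\pi_{\mu^*,\nu}$ and the rest to $\top_1$. Every $\Delta$-greedy policy started from $\nu$ acts as $\mu^*$ does, so $\pi$ $\kappa$-covers it.

A sample from $\pi$ can be generated as follows. With probability $q/\kappa$, take an optimal trajectory from $x_0$ and stop it at a geometric time. Otherwise, return $\top_1$. Such a trajectory depends on one side secret, which we disclose, and it does not depend on $s_1$. With $N$ samples, the expected number of disclosed side secrets is at most $qN/\kappa$.

Condition on the controlled run starting at $x_0$. There are at most $2^{m-2}$ guesses, so the same comparison gives
$$\mathsf P(\text{a goal is reached})\le\frac14+\frac{qN}{\kappa M}\le\frac14+\frac{C^2}{28H\Delta^2M}\le\frac12.$$
The loss from $\top_1$ is nonnegative. By (8), the overall loss is at least $qH/8=\epsilon$. ■

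The construction also shows that the defect term in (2) is needed. Fix $\Delta\le H/8$, trust only $\mu^*$, and use the instances of part (a) with a much smaller margin $\Delta'$. Their defect at level $\Delta$ is at most $q$. For any given sample size, a small enough $\Delta'$ forces a loss of at least $qH/8$ under the lookup budget of part (a).

## 5. Conclusions

Samples from an optimal policy suffice to approximate the optimal cost-to-go function, but in the kernel setting they do not suffice for control. Covering the near-optimal actions does suffice, given model lookups and a sufficiently accurate kernel approximation. A perceptron-like method then finds a good policy in polynomial time. Three questions remain open.

- **The horizon.** Our bounds differ by a factor of order $H^5$ in sample size, and of order $H$ in the defect term. We do not know the correct powers.

- **Fixed bases.** Theorem 1 applies to any kernel, including one built from a small basis. The lower bounds use a full-rank kernel on a high-dimensional set. They leave open how far the dependence on the margin can be traded for a dependence on dimension.

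- **The sampling distribution.** The distribution $\pi$ must still be supplied. It would be useful to identify queueing networks for which a simple product distribution covers all $\Delta$-greedy policies with a moderate likelihood ratio.

## References

P. Amortila, N. Jiang, D. Madeka, and D. P. Foster. A few expert queries suffices for sample-efficient RL with resets and linear value approximation. arXiv:2207.08342, 2022.

A. G. Barto, S. J. Bradtke, and S. P. Singh. Learning to act using real-time dynamic programming. *Artificial Intelligence*, 72, 1995.

N. Bhat, V. F. Farias, and C. C. Moallemi. Non-parametric approximate dynamic programming via the kernel method. Manuscript, 2012.

B. Bonet and H. Geffner. Faster heuristic search algorithms for planning with uncertainty and full feedback. In *IJCAI*, 2003.

J. Chen and N. Jiang. Offline reinforcement learning under value and density-ratio realizability: the power of gaps. In *UAI*, 2022.

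D. P. de Farias and B. Van Roy. The linear programming approach to approximate dynamic programming. *Operations Research*, 51, 2003.

D. P. de Farias and B. Van Roy. On constraint sampling in the linear programming approach to approximate dynamic programming. *Mathematics of Operations Research*, 29, 2004.

D. P. de Farias and T. Weber. Choosing the cost vector of the linear programming approach to approximate dynamic programming. In *IEEE CDC*, 2008.

V. V. Desai, V. F. Farias, and C. C. Moallemi. Approximate dynamic programming via a smoothed linear program. *Operations Research*, 60, 2012.

Y. Freund and R. E. Schapire. Large margin classification using the perceptron algorithm. *Machine Learning*, 37, 1999.

A. Krishnamurthy, A. Agarwal, and J. Langford. PAC reinforcement learning with rich observations. In *NIPS*, 2016.

C. Lakshminarayanan, S. Bhatnagar, and C. Szepesvári. A linearly relaxed approximate linear program for Markov decision processes. *IEEE Transactions on Automatic Control*, 63, 2018.

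S. Li, A. A. Cire, A. Diamant, and V. Sarhangian. Dual-based weight selection for approximate linear programming. arXiv:2608.24629, 2026.

Z. Mhammedi, D. J. Foster, and A. Rakhlin. The power of resets in online reinforcement learning. arXiv:2404.15417, 2024.

A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*, 19, 2009.

A. B. J. Novikoff. On convergence proofs on perceptrons. In *Symposium on the Mathematical Theory of Automata*, 1962.

A. Ozdaglar, S. Pattathil, J. Zhang, and K. Zhang. Revisiting the linear-programming framework for offline RL with general function approximation. In *ICML*, 2023.

P. Pakiman, S. Nadarajah, N. Soheili, and Q. Lin. Self-guided approximate linear programs. arXiv:2001.02798, 2020.

S. Ross and J. A. Bagnell. Efficient reductions for imitation learning. In *AISTATS*, 2010.

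S. Ross, G. Gordon, and J. A. Bagnell. A reduction of imitation learning and structured prediction to no-regret online learning. In *AISTATS*, 2011.

R. Shariff and C. Szepesvári. Efficient planning in large MDPs with weak linear function approximation. arXiv:2007.06184, 2020.

M. Uehara, N. Kallus, J. D. Lee, and W. Sun. Offline minimax soft-Q-learning under realizability and partial coverage. In *NeurIPS*, 2023.

L. Viano, A. Moulin, A. Huang, V. Cevher, P. Amortila, and D. J. Foster. When does on-policy interaction help? Representational tradeoffs in value-based imitation learning. arXiv:2607.29617, 2026.

G. Weisz, P. Amortila, B. Janzer, Y. Abbasi-Yadkori, N. Jiang, and C. Szepesvári. On query-efficient planning in MDPs under linear realizability of the optimal state-value function. arXiv:2102.02049, 2021.

G. Weisz, C. Szepesvári, and A. György. TensorPlan and the few actions lower bound for planning in MDPs under linear realizability of optimal value functions. In *ALT*, 2022.

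W. Zhan, B. Huang, A. Huang, N. Jiang, and J. D. Lee. Offline reinforcement learning with realizability and single-policy concentrability. In *COLT*, 2022.

## A. Proof of Proposition 1

We build a nonstationary policy in $k$ segments of $b$ steps each. In round $\ell$, let $\nu_{\ell,i}$ be the law of the state reached from $\nu$ by running the first $\ell-1$ segments and then taking $i$ uniformly random actions. Choose $\nu_\ell=\frac1b\sum_{i=1}^b\nu_{\ell,i}$. A draw from $\nu_\ell$ takes at most $kb$ lookups.

Consider the objective of the smoothed linear program,
$$\Psi(J)\triangleq\nu_\ell^\top J-2H\,\pi_{\mu^*,\nu_\ell}^\top(J-TJ)^+.$$
Let $e=J^*-J$. As in Lemma 1, $e^-(x)\le\mathsf E_{x,\mu^*}\sum_t\alpha^t(J-TJ)^+(x_t)$ for every $x$. This gives the inequality used by Desai et al. (2012) and Bhat et al. (2012):
$$\nu_\ell^\top|e|=\nu_\ell^\top e+2\nu_\ell^\top e^-\le\Psi(J^*)-\Psi(J).$$

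The map $z\mapsto\Psi(J_z)$ is concave. One draw from $\nu_\ell$, one sample from $\pi_{\mu^*,\nu_\ell}$ and one further lookup give an unbiased supergradient of norm at most $1+4H\le5H$. Run $n$ steps of stochastic supergradient ascent from zero with step size $C/(5H\sqrt n)$, and let $J_\ell$ correspond to the average iterate. The standard bound for this method (Nemirovski et al., 2009) is $\Psi(J^*)-\mathsf E\Psi(J_\ell)\le5HC/\sqrt n$. Thus $e_\ell=J^*-J_\ell$ satisfies
$$\mathsf E\big[\nu_\ell^\top|e_\ell|\big]\le5HC/\sqrt n.$$

In segment $\ell$, act greedily with respect to $J_\ell$. The gap of the greedy action $a$ at a state $x$ is at most
$$\mathsf E_{x,a}|e_\ell(X')|+\mathsf E_{x,\mu^*(x)}|e_\ell(X')|.$$
Under any policy, the law of the state $i$ steps into the segment is at most $|\mathcal A|^i\nu_{\ell,i}$. The gaps in the segment therefore have expected sum at most
$$2b|\mathcal A|^b\,\mathsf E\big[\nu_\ell^\top|e_\ell|\big]\le10\,b|\mathcal A|^bHC/\sqrt n.$$

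The loss of a policy is its expected discounted sum of gaps. The steps from time $kb$ on contribute at most $\alpha^{kb}H\le\epsilon/2$, whatever actions are taken. With $n=\lceil(20\,kb|\mathcal A|^bHC/\epsilon)^2\rceil$, the $k$ segments contribute at most $\epsilon/2$ as well. The algorithm uses $kn$ samples and $O(k^2bn)$ lookups. ■
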